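# A short convergence proof for the piecewise-quadratic bundle method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of convergence for the bundle method of Astorino, Frangioni, Gaudioso, and Gorgone, whose piecewise-quadratic model may overestimate the objective. For a finite convex function on $\mathbb R^n$ and a positive tolerance, the method either stops or drives the objective to $-\infty$. This requires that, between two changes of the stability center, either the proximal parameter be positive, or a trust region be present and nothing be removed from the bundle. As the tolerance tends to zero, the outputs form a minimizing sequence if the function is $*$-compact and the stabilization parameters stay bounded. The proof rests on one inequality, used at three points. It treats full bundles, selection, and a slightly modified form of aggregation together, and it dispenses with a boundedness hypothesis of the original analysis.

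**Key words.** nondifferentiable optimization, bundle methods, quadratic cuts, aggregation

**AMS subject classifications.** 90C25, 65K05

## 1. Introduction.

We consider the problem of computing

$$f^*=\inf\{\,f(x):x\in\mathbb R^n\,\}$$

for a convex function $f:\mathbb R^n\to\mathbb R$, given an oracle that supplies the value and one subgradient of $f$ at any point. Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.

A bundle method builds a model of $f$ from the answers of the oracle and minimizes it near a *stability center*. The center moves only when $f$ decreases enough, so the main task of a convergence proof is to exclude an infinite run of unsuccessful trials, or *null steps*. Two arguments are classical. If every cut is kept and the trial points are bounded, then two of them eventually come close, which forces the model to be accurate there [2, 7]. If a proximal term is present, the last cut and one aggregate cut suffice [8]: the optimal values of the master problems are monotone, and their increments control the distance between consecutive trial points. A concise version of this argument is in [3, section 4], and recent complexity analyses [4, 9] use similar conditions on the model. In all these works the model lies below $f$. The same is true of the quadratic cuts of [6], which are designed for strongly convex functions.

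Astorino, Frangioni, Gaudioso, and Gorgone [1] add to each cut a quadratic term that may lift it above $f$. Their algorithm reduces the weights of these terms whenever the model predicts little progress but its affine parts fail to certify approximate optimality. Such reductions destroy the monotonicity of the master values. The analysis in [1] therefore bounds the trial points by a trust region, or by assuming that one affine function lies below all the models (Lemma 3.2 there). It then passes to the limit in explicit dual formulas (Lemma 3.3). Null steps are treated twice: once for full bundles (Lemma 3.4), and once for bundles that keep the active pieces, with separate estimates for small and large displacements (Lemma 3.6). Aggregation calls for a fictitious sample point and a correction of the stabilization parameters. We know of no other proof for this method.

We derive the convergence results of [1, Theorems 3.5, 3.7, and 3.9], including their extension through [1, Lemma 3.6], from the growth of the Lagrangian of the master problem about its minimizer.

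- At the stability center, this inequality bounds the step by the predicted decrease.
- At the next trial point, it shows that monotonicity fails only by a telescoping amount. This bounds the trial points without the assumption of a common affine minorant.
- At an arbitrary point, it compares the two stopping tests.

After this, one limit disposes of null steps for all the bundle strategies at once. That last step combines the two classical arguments above, and the passage from finite termination to minimizing sequences follows [1, 5]. The simplification lies in reaching that step directly, with no dual formulas for the quadratic model. The proof also covers aggregation, with one change from the scheme described in [1] that is specified in section 3.2.

Section 2 describes the model and proves the basic inequality. Section 3 states the algorithm and proves its convergence. Section 4 comments on the scope of the proof.

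## 2. The model and the master problem.

Let $X$ be the finite set of points sampled so far, and let $y\in X$ be the stability center. The bundle $\mathcal B$ is a finite nonempty family of *pieces*

$$q_i=l_i+\epsilon_i s_i .$$

Here $l_i\le f$ is affine, $\epsilon_i\ge0$ is the *weight*, and the *shape* $s_i$ is a convex function with

$$0\le s_i(x)\le \max_{u\in X}\tfrac12\|x-u\|^2\qquad\forall\,x\in\mathbb R^n. \tag{2.1}$$

In [1], a point $x_i\in X$ and a subgradient $g_i\in\partial f(x_i)$ give the piece with

$$l_i(x)=f(x_i)+\langle g_i,x-x_i\rangle,\qquad s_i(x)=\tfrac12\|x-x_i\|^2 .$$

Its weight is chosen so that $q_i\le f$ on a subset of $X$ containing $y$. Of this requirement we use only

$$q_i(y)\le f(y)\qquad\forall\,i\in\mathcal B, \tag{2.2}$$

which holds for zero weights and is preserved when weights are reduced. The advantage of (2.1) is that it is stable under convex combinations. It implies

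$$s_i(x)\le\|x-y\|^2+R^2\qquad\text{whenever }R\ge\max_{u\in X}\|u-y\|. \tag{2.3}$$

The model is $\breve f_{\mathcal B}=\max_{i\in\mathcal B}q_i$. Given $\rho,\gamma\ge0$ with $\rho+\gamma>0$, the *master problem* is

$$\min\left\{\,\breve f_{\mathcal B}(x)+\tfrac\rho2\|x-y\|^2\ :\ \gamma\|x-y\|^2\le2\,\right\}. \tag{2.4}$$

It has a solution, because its feasible set is compact or its objective is strongly convex. Let $x_+$ be any solution, and write the optimal value as $f(y)-v$. The *predicted decrease* $v$ is the quantity denoted by $v(\epsilon)$ in [1].

A convex program with finite value and a strictly feasible point has multipliers for which the infimum of the Lagrangian equals the optimal value and is attained at every optimal solution [10, Theorems 28.1 and 28.2]. Apply this to the epigraph form of (2.4), with the constraint written as $\frac12\|x-y\|^2\le1/\gamma$. We obtain $\lambda$ in the unit simplex and $\mu\ge0$ such that $x_+$ minimizes

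$$\bar q(x)+\frac{\rho+\mu}2\|x-y\|^2-\frac\mu\gamma,\qquad\text{where }\ \bar q=\sum_{i\in\mathcal B}\lambda_iq_i,$$

over $\mathbb R^n$, with minimum value $f(y)-v$. For $\gamma=0$ we set $\mu=0$ and $\mu/\gamma=0$. Such pairs $(\lambda,\mu)$ are the optimal dual solutions used in [1], and any of them may be chosen.

**Lemma 2.1.** *For every $x\in\mathbb R^n$,*

$$\bar q(x)+\frac{\rho+\mu}2\|x-y\|^2-\frac\mu\gamma\ \ge\ f(y)-v+\frac\rho2\|x-x_+\|^2. \tag{2.5}$$

*In particular,*

$$\frac\rho2\|x_+-y\|^2+\frac\mu\gamma\le v. \tag{2.6}$$

*Proof.* The left-hand side of (2.5) is a convex function plus $\frac\rho2\|x-y\|^2$. It therefore exceeds its minimum, attained at $x_+$, by at least $\frac\rho2\|x-x_+\|^2$. For (2.6), take $x=y$ and use (2.2). □

Since $\bar q$ need not lie below $f$, optimality is certified by the aggregate of the affine parts,

$$\bar l(x)=\sum_{i\in\mathcal B}\lambda_il_i(x)=f(y)-\sigma+\langle z,x-y\rangle .$$

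This identity defines $z$ and $\sigma$, and $\sigma\ge0$ because $\bar l\le f$. For a parameter $\kappa>0$, put

$$v^0=\sigma+\frac{\|z\|^2}{2(\rho+\mu+\kappa)}
=f(y)-\min_x\left\{\bar l(x)+\frac{\rho+\mu+\kappa}2\|x-y\|^2\right\}. \tag{2.7}$$

This is the quantity $v(0)$ of [1].

## 3. The algorithm.

The parameters are

- a descent fraction $m\in(0,1)$;
- a bound $T>0$ on the weights;
- stopping parameters $\eta>0$, $\kappa>0$, and $\delta\in(0,1)$.

Initially $y$ is arbitrary, $t\in(0,T]$, and $\rho,\gamma\ge0$ satisfy $\rho+\gamma>0$. The bundle consists of the piece generated at $y$, with a weight in $[0,t]$.

**Step 1.** Solve (2.4), obtaining $x_+$, $v$, $\lambda$, and $\mu$.

**Step 2.** If $v>(1-\delta)\eta$, go to Step 4.

**Step 3.** If $v^0\le\eta$, stop. Otherwise go to Step 6.

**Step 4.** Call the oracle at $x_+$. Add to $\mathcal B$ a piece whose affine part is the resulting linearization and whose weight lies in $[0,t]$ and respects (2.2). If

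$$f(x_+)>f(y)-mv, \tag{3.1}$$

declare a *null step* and go to Step 6.

**Step 5** (*serious step*). Set $y:=x_+$. Choose new values $t\in(0,T]$ and $\rho,\gamma\ge0$ with $\rho+\gamma>0$. Choose a bundle whose weights lie in $[0,t]$ and satisfy (2.2) at the new center. Go to Step 1.

**Step 6.** (a) Replace $\mathcal B,\rho,\gamma$ by $\mathcal B'$, $\rho'\ge\rho$, $\gamma'\ge\gamma$. The bundle $\mathcal B'$ must satisfy (2.2), have weights at most $t$, and contain the piece just created, if there is one. Moreover,

$$\breve f_{\mathcal B'}+\frac{\rho'}2\|\cdot-y\|^2\ \ge\ \bar q+\frac\rho2\|\cdot-y\|^2 . \tag{3.2}$$

(b) Choose $t'\in(0,t]$, with $t'\le t/2$ if coming from Step 3. Replace each weight $\epsilon_i$ by $\min\{\epsilon_i,t'\}$, set $t:=t'$, and go to Step 1.

A maximum dominates every convex combination of its terms. Hence (3.2) holds if nothing is removed, and also if only pieces with $\lambda_i=0$ are removed. The algorithm of [1] is the case in which the shapes are $\frac12\|\cdot-x_i\|^2$, with $t'=t/2$ after Step 3 and $t'=t$ after a null step.

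A *pass* runs from one execution of Step 1 to the next. A *main iteration* is a maximal sequence of consecutive passes with the same stability center. Our only further hypothesis is the following.

*Assumption* 3.1. In each main iteration, either $\rho>0$ at some pass, or no piece is removed from the bundle.

Together with $\rho+\gamma>0$, this is implied by the hypotheses of [1, Theorem 3.5], and also by those of [1, Lemma 3.6].

The analysis below may begin at any pass, so the rules of Step 6 need only hold from some pass onward in each main iteration. In particular, it does not matter that Step 5 of [1] leaves the bound $\epsilon_i\le t$ implicit. That bound holds after the first reduction of $t$. If $t$ is never reduced, it can be replaced by a constant that also bounds the initial weights.

### 3.1. Termination of the main iteration.

In this section we suppose that some main iteration has infinitely many passes $k=1,2,\dots$, and we derive a contradiction. Translate so that $y=0$ and $f(y)=0$. Quantities at Step 1 of pass $k$ carry the index $k$, and $d_k$ is the solution of the master problem. Let $D_k$ be the largest norm among $d_1,\dots,d_k$ and the points sampled before pass 1. The sequences $\rho_k$, $\gamma_k$, and $D_k$ are nondecreasing, while $t_k$ is nonincreasing and hence convergent.

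**Lemma 3.2.** *The number $D=\sup_kD_k$ is finite, the sequence $v_k$ converges, and $\rho_k\|d_{k+1}-d_k\|^2\to0$.*

*Proof.* The point $d_{k+1}$ is feasible for the $k$th master problem, so $\frac{\mu_k}2\|d_{k+1}\|^2\le\mu_k/\gamma_k$. Thus (2.5) at $x=d_{k+1}$ gives

$$\bar q_k(d_{k+1})+\frac{\rho_k}2\|d_{k+1}\|^2\ \ge\ -v_k+\frac{\rho_k}2\|d_{k+1}-d_k\|^2 .$$

By (3.2), the left-hand side is at most the value at $d_{k+1}$ of the master objective produced by Step 6(a). Step 6(b) lowers that value to $-v_{k+1}$. It reduces each weight by at most $t_k-t_{k+1}$, and by (2.3) each shape is at most $2D_{k+1}^2$ at $d_{k+1}$. Therefore

$$v_{k+1}+\frac{\rho_k}2\|d_{k+1}-d_k\|^2\ \le\ v_k+2(t_k-t_{k+1})D_{k+1}^2 . \tag{3.3}$$

If $\gamma_1>0$, the $d_k$ lie in a fixed ball, and $D<\infty$. Otherwise $\rho_1>0$. Choose $h$ such that $t_h-t_k\le\rho_1/8$ for all $k>h$. Using (2.6) and summing (3.3), we obtain

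$$\frac{\rho_1}2\|d_k\|^2\le v_k\le v_h+\frac{\rho_1}4D_k^2\qquad\forall\,k>h .$$

If $k>h$ and $D_k>D_{k-1}$, then $D_k=\|d_k\|$, and so $D_k^2\le4v_h/\rho_1$. Hence $D<\infty$ in this case too.

Now (3.3) shows that the nonnegative quantity $v_k+2t_kD^2$ decreases at pass $k$ by at least $\frac{\rho_k}2\|d_{k+1}-d_k\|^2$. Since $t_k$ converges, the other two assertions follow. □

**Lemma 3.3.** *Step 3 is reached only finitely many times.*

*Proof.* By (2.3), $\bar q_k(x)\le\bar l_k(x)+t_k(\|x\|^2+D^2)$. If $2t_k\le\kappa$, then (2.5) gives

$$\bar l_k(x)+\frac{\rho_k+\mu_k+\kappa}2\|x\|^2\ \ge\ -v_k-t_kD^2\qquad\forall\,x\in\mathbb R^n .$$

By (2.7), this says that $v^0_k\le v_k+t_kD^2$. If Step 3 were reached infinitely often, then $t_k\to0$. At a sufficiently late visit we would have $v_k^0\le(1-\delta)\eta+\delta\eta=\eta$, and the algorithm would stop. □

**Theorem 3.4.** *Under Assumption 3.1, every main iteration is finite.*

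*Proof.* In an infinite main iteration, all sufficiently late passes are null steps by Lemma 3.3. Hence $v_\infty=\lim_k v_k\ge(1-\delta)\eta>0$. The subgradients of a finite convex function are bounded on bounded sets [10, Theorem 24.7]. Let $L$ bound their norms on the ball of radius $D$.

Suppose that the piece created at null step $j$, with subgradient $g_j\in\partial f(d_j)$, is present at pass $k>j$. The master objective dominates the affine part of this piece, so (3.1) gives

$$-v_k\ \ge\ f(d_j)+\langle g_j,d_k-d_j\rangle\ >\ -mv_j-L\|d_k-d_j\| . \tag{3.4}$$

There is a sequence of such pairs $(j,k)$ with $j\to\infty$ and $\|d_k-d_j\|\to0$. If $\rho$ is positive at some pass, take $k=j+1$ and use Lemma 3.2. If no piece is removed, take consecutive terms of a convergent subsequence of the bounded sequence $\{d_k\}$. In the limit, (3.4) becomes $v_\infty\le mv_\infty$, which is impossible. □

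### 3.2. Aggregation.

No further convergence argument is needed for aggregation, because $\bar q$ is itself a piece. Indeed,

$$\bar q=\bar l+\bar\epsilon\,\bar s,\qquad \bar\epsilon=\sum_{i\in\mathcal B}\lambda_i\epsilon_i,\qquad \bar s=\sum_{i\in\mathcal B}w_is_i,$$

where $w_i=\lambda_i\epsilon_i/\bar\epsilon$ if $\bar\epsilon>0$, and $w_i=\lambda_i$ otherwise. The conditions $\bar l\le f$, $\bar\epsilon\le t$, (2.1), and (2.2) are all inherited by convex combination. Any bundle containing $\bar q$ satisfies (3.2) with $\rho'=\rho$. Thus, when $\rho>0$, it suffices to keep two pieces: $\bar q$ and the newest one.

For the shapes of [1], this costs one additional scalar per piece. If $s_i(x)=\frac12\|x-x_i\|^2+c_i$, then

$$\bar s(x)=\tfrac12\|x-\tilde x\|^2+\sum_{i\in\mathcal B}w_i\left(c_i+\tfrac12\|x_i-\tilde x\|^2\right),\qquad\tilde x=\sum_{i\in\mathcal B}w_ix_i .$$

The construction in [1, section 3.2] avoids this scalar by moving curvature from the piece into the proximal term. This also fits Step 6. Let $\theta\ge0$ be such that $\hat s=\bar s-\frac\theta2\|\cdot-y\|^2$ is convex and nonnegative. Then $\hat s$ is a shape, and keeping the piece $\bar l+\bar\epsilon\hat s$ with $\rho'=\rho+\theta\bar\epsilon$ ensures (3.2). Explicitly, let $y=0$ and $\bar s(x)=\frac a2\|x\|^2-\langle b,x\rangle+c$ with $b\ne0$. The choice made in [1] corresponds to

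$$\xi=\frac{\|b\|^2}{2c},\qquad\theta=a-\xi,\qquad\hat s(x)=\frac\xi2\left\|x-\frac b\xi\right\|^2 .$$

Here $\theta\ge0$ because $\bar s\ge0$. For $b=0$, take $\theta=a$ and keep the constant shape $\hat s=c$.

There is one difference from [1]. We record $\bar\epsilon$ as the weight of this piece, whereas [1] records its curvature $\xi\bar\epsilon$, so later reductions of $t$ act on different numbers. The point $b/\xi$ can be arbitrarily far from the sampled points, and with the normalization of [1] the bound (2.1) can fail. We make no claim for that normalization, nor for the alternative correction through $\gamma$ described in the same section of [1].

### 3.3. Global convergence.

It remains to count the serious steps and to interpret the stopping test.

**Theorem 3.5.** *Let $\eta>0$, and let Assumption 3.1 hold. Either the values of $f$ at the stability centers tend to $-\infty$, or the algorithm stops after finitely many passes. In the latter case the final data satisfy*

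$$f(x)\ge f(y)-\sigma+\langle z,x-y\rangle\quad\forall\,x,\qquad0\le\sigma\le\eta,\qquad\|z\|^2\le2\eta(\rho+\gamma\eta+\kappa). \tag{3.5}$$

*Proof.* If the algorithm does not stop, Theorem 3.4 shows that it makes infinitely many serious steps. Each lowers $f(y)$ by at least $mv>m(1-\delta)\eta$, so $f(y)\to-\infty$. If it stops, then $v\le\eta$, and (2.6) gives $\mu\le\gamma\eta$. Now (3.5) follows from $\bar l\le f$, $v^0\le\eta$, and (2.7). □

To turn (3.5) into a statement about function values, we use the condition adopted in [1] from [5]. It holds, for example, when the level sets of $f$ are bounded.

**Definition 3.6.** Let $S_\alpha=\{x:f(x)\le\alpha\}$. The function $f$ is *$*$-compact* if, for all $\beta\ge\alpha>f^*$,

$$e(\alpha,\beta)=\sup\{\operatorname{dist}(x,S_\alpha):x\in S_\beta\}<\infty .$$

**Theorem 3.7.** *Let $f$ be $*$-compact. Run the algorithm under Assumption 3.1 with a fixed $\kappa$ and positive tolerances $\eta_r\to0$, starting each run at the final center of the preceding one. Suppose that the values of $\rho$ and $\gamma$ at termination are bounded uniformly in $r$. Then either some run does not stop, in which case $f^*=-\infty$ and its centers form a minimizing sequence, or the final centers $y_r$ satisfy $f(y_r)\to f^*$.*

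*Proof.* By Theorem 3.5, we may assume that every run stops. The final aggregates then satisfy $\sigma_r\to0$ and $z_r\to0$ by (3.5). Fix $\alpha>f^*$ and put $\beta=\max\{\alpha,f(y_1)\}$, so that $y_r\in S_\beta$ for all $r$. Applying (3.5) at the projection of $y_r$ onto $S_\alpha$ gives

$$f(y_r)\le\alpha+\sigma_r+e(\alpha,\beta)\,\|z_r\| .$$

Thus $\limsup_r f(y_r)\le\alpha$ for every $\alpha>f^*$. □

## 4. Concluding remarks.

The loss of monotonicity caused by reducing the weights is measured by (3.3). Once the trial points are known to be bounded, which (3.3) itself ensures, the quantity $v_k+2t_kD^2$ plays the role that the master value has in the classical proof.

The argument uses nothing about the shapes beyond convexity and (2.1). It therefore applies unchanged to the shapes $\frac12\langle x-x_i,H_i(x-x_i)\rangle$ with $0\preceq H_i\preceq I$, and so gives convergence, under the same hypotheses, for matrix-valued models of the kind suggested at the end of [1]. As in [1], removing pieces under a pure trust region stabilization is not covered.
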